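# Never Wrong About a Moving Target: Optimal Rates for Reliable Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable learner may abstain but may not err. We determine how often it must abstain when the target concept changes on probability mass at most $\Delta$ per round. For every class of at least three concepts, the optimal rate is $\Theta(\Delta)$, $\Theta(\sqrt\Delta)$ or $1$. For star number $s$ we prove the bound $O(s^{3/2}\sqrt\Delta)$, which is optimal up to a factor $\log s$, and we extend it to learners with a small mistake probability. For Gaussian halfspaces in $\mathbb R^d$ the rate is $\Theta(\min\{1,d\sqrt\Delta\})$. We also classify the classical tracking problem without abstention. Its optimal mistake rate is $\Theta(\Delta)$, $\Theta(\sqrt\Delta)$ or $1/2$, and the fast rate holds exactly for classes of finite Littlestone dimension.

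## 1 INTRODUCTION

Concept drift is a basic model of learning in a changing environment (Kuh et al., 1990; Helmbold and Long, 1994). Examples come from a fixed distribution, and the concept that labels them changes on mass at most $\Delta$ in each round. A class of VC dimension $d$ can be tracked with mistake rate $O(\sqrt{d\Delta})$ (Long, 1999). Since this rate is positive, mistakes accumulate for as long as the learner runs.

When a wrong answer is much more costly than a referral to an expert, one prefers a *reliable* learner, which may abstain but is correct whenever it answers (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010). For a fixed target, it suffices to answer when all concepts consistent with the data agree. Under drift this rule fails, because any past label may be out of date. We ask:

> *Which classes can be tracked forever without a single mistake, and how often must the learner abstain?*

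We answer this question for every class. We also find, for every class, the order in $\Delta$ of the optimal mistake rate without abstention. To our knowledge, both classifications were open. For classes of at least three concepts and worst-case distributions, they are as follows.

| Rate as $\Delta\to0$ | Abstentions, with no mistakes | Mistakes, with no abstentions |
|---|---|---|
| $\Theta(\Delta)$ | finite class | finite Littlestone dimension |
| $\Theta(\sqrt\Delta)$ | infinite class, finite star number | infinite Littlestone dimension, finite VC dimension |
| $\Theta(1)$ | infinite star number | infinite VC dimension |

Quantitatively, let the star number be $s$ and allow a mistake probability $\delta\le\Delta$ per round. We obtain the abstention rate
$$O\big(s\sqrt{K\Delta}\big),\qquad K\asymp\min\Big\{s,\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\},$$
and show that it is optimal up to a factor $\log K$. The cost of confidence therefore stays bounded as $\delta\to0$. Halfspaces have infinite star number, and for them we find the optimal rate under the Gaussian distribution.

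The main technical difficulty is that a wrong hypothesis can drift too. It can move aside just before each example that would refute it. We show that drift enlarges the disagreement region of *any* set of concepts only slowly. We then replace the constraints on a drifting hypothesis, one at a time, by constraints on a fixed one.

**Related Work.** Earlier results differ in three respects: (1) whether the target moves, (2) whether the learner may err, and (3) whether optimality holds for each class or only for particular classes.

Helmbold and Long (1994) obtained mistake rate $\tilde O(\sqrt{d\Delta})$, with nearly matching lower bounds for halfspaces and rectangles. Long (1999) removed the logarithm. The lower bound of Bartlett (1992) covers general classes but lets the distribution of examples drift. Crammer et al. (2010) and Hanneke et al. (2015) gave efficient algorithms for halfspaces. The latter paper and Moroshko and Crammer (2014) also study label queries under drift. All of these learners make mistakes.

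For a fixed target, abstention is studied in the KWIK model (Li et al., 2011), under a mistake budget (Zhang and Chaudhuri, 2016), and under adversarial injections (Goel et al., 2023). The star number is due to Hanneke and Yang (2015). Hanneke (2016) showed that it bounds the abstention probability after $n$ examples by $s/(n+1)$. Balcan et al. (2022) give reliable predictions when a bounded number of labels is corrupted. Drift bounds the number of outdated labels only with high probability, which does not exclude mistakes over an infinite horizon.

Our first algorithm adds a margin equal to the drift bound in each round. This device appears in pricing (Paes Leme et al., 2021) and in online optimization with zero constraint violation (Hamoud et al., 2025). Our contribution is to determine its cost for general concept classes.

## 2 PROBLEM STATEMENT

Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a class and $P$ a distribution on $\mathcal X$. In round $t$ the learner sees an independent point $X_t\sim P$ and outputs $\hat Y_t\in\{0,1,\bot\}$, possibly at random. It then sees $Y_t=h_t(X_t)$, where $h_t\in\mathcal C$. The output $\bot$ is an *abstention*, and the output $1-Y_t$ is a *mistake*.

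**Notation and Definitions.** Write $\rho(f,g)=P(f\ne g)$. For $V\subseteq\mathcal C$ let
$$V(x)=\{g(x):g\in V\},\qquad V^r=\{f\in\mathcal C:\rho(f,g)\le r\text{ for some }g\in V\}.$$

Points $x_1,\dots,x_N$ and concepts $g_0,\dots,g_N$ form a *star* with center $g_0$ if $g_j(x_i)\ne g_0(x_i)$ exactly when $i=j$. They form a *ladder* if $g_j(x_i)=1$ exactly when $i\le j$. In both cases $N$ is the size. The *star number* $s$ is the supremum of the sizes of stars. It is at least the VC dimension.

The *Littlestone dimension* is the supremum of the depths of complete binary trees, with points at the internal nodes, in which the labels along every branch are realized by a concept. Exchanging points and concepts gives the *dual Littlestone dimension*.

**Assumptions.**

**Assumption 1.** The sequence $(h_t)$ is fixed in advance and is *admissible*, meaning that $\rho(h_t,h_{t+1})\le\Delta$ for all $t$. Here $0<\Delta\le1$.

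**Assumption 2.** The learner knows $\mathcal C$, $P$ and $\Delta$.

The distribution determines which changes are admissible. We indicate below where knowledge of it can be dropped. All lower bounds hold when it is known.

**Assumption 3.** $|\mathcal C|\ge3$, and the sets and events considered below are measurable.

A learner is *$\delta$-reliable* if its mistake probability is at most $\delta$ in every round, for every admissible sequence. The optimal abstention rate is
$$A_\delta(\mathcal C,P,\Delta)=\inf_{\delta\text{-reliable learners}}\ \sup_{(h_t)}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr[\hat Y_t=\bot].$$
Let $A_\delta(\mathcal C,\Delta)$ be its supremum over $P$. Define $M(\mathcal C,\Delta)$ in the same way for the mistake rate of learners that never abstain.

**Preliminaries.** The following two lemmas are proved in Appendix A. The first is known (Hanneke and Yang, 2015; Hanneke, 2016).

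**Lemma 1.** *Let $s<\infty$ and $h\in\mathcal C$.*

*(a) For every finite measure $\nu$ and nonempty $V\subseteq\mathcal C$,*
$$\nu\Big(\bigcup_{g\in V}\{g\ne h\}\Big)\le s\sup_{g\in V}\nu(g\ne h).$$

*(b) For independent $X,Z_1,\dots,Z_n\sim P$, the probability that some concept agrees with $h$ on every $Z_i$ but not on $X$ is at most $s/(n+1)$.*

**Lemma 2.** *If $s<\infty$, then $P\big(\{x:V^r(x)\ne V(x)\}\big)\le sr$ for every $V\subseteq\mathcal C$ and $r\ge0$.*

## 3 OUR APPROACH

### 3.1 Warm Up

We start with the learner that keeps every concept the target could currently be.

> **Algorithm 1: Drifting Version Space**
>
> Set $V_1=\mathcal C$. In round $t$:
> 1. If $V_t(X_t)$ contains a single label, output it. Otherwise abstain.
> 2. Set $V_{t+1}=\{g\in V_t:g(X_t)=Y_t\}^\Delta$.

**Theorem 1.** *Algorithm 1 never makes a mistake. If $\mathcal C$ is finite, its abstention rate is at most $(|\mathcal C|-1)\Delta$.*

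*Proof.* By induction, $V_t$ consists of the endpoints $g_t$ of admissible paths $g_1,\dots,g_t$ with $g_i(X_i)=Y_i$ for all $i<t$. Hence $h_t\in V_t$, and there are no mistakes.

For finite $\mathcal C$, join two concepts if their distance is at most $\Delta$, and take a spanning forest. Let $D$ be the union of the sets $\{f\ne g\}$ over its edges, so $P(D)\le(|\mathcal C|-1)\Delta$. Outside $D$, all concepts in a component agree. The target stays in one component.

Suppose another component differs from it on a set of positive mass outside $D$. Almost surely, an example eventually lands in that set and removes the whole component, which never returns. After finitely many rounds, abstentions are thus confined to $D$ and a null set. ∎

Since its answers are correct, Algorithm 1 needs to be told the label only when it abstains. Its guarantees therefore also hold with KWIK feedback, and as query bounds for active learning.

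### 3.2 Bounding the Abstention Rate

**The Main Idea.** A concept in $V_t$ need not fit any recent example. We know only that for each such example, some nearby concept fits it. Fix all examples but one, and consider the concepts that survive the others. By Lemma 2, the remaining example rarely lands where nearby concepts supply a new label. So we can either treat that example as an exact constraint, or discard it and gain a small factor.

**Lemma 3.** *Let $s<\infty$ and $r,r'\ge0$. Fix $h,f_1,\dots,f_n\in\mathcal C$ with $\rho(f_i,h)\le r$. For independent $X,Z_1,\dots,Z_n\sim P$,*
$$\Pr\Big[\exists g\in\mathcal C:\ g(X)\ne h(X)\text{ and }f_i(Z_i)\in\{g\}^{r'}(Z_i)\text{ for all }i\Big]\le\frac{s\,(1+r+sr')^{n+1}}{n+1}.$$

*Proof.* For disjoint $I,J\subseteq[n]$, let $q(I,J)$ be the probability that some $g\in\mathcal C$ satisfies
$$g(X)\ne h(X),\qquad f_i(Z_i)\in\{g\}^{r'}(Z_i)\ \ (i\in I),\qquad g(Z_j)=h(Z_j)\ \ (j\in J).$$
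Fix $i\in I$ and condition on all points except $Z_i$. Let $V$ be the set of concepts meeting the requirements for $(I\setminus\{i\},J)$. It does not depend on $Z_i$. The event for $(I,J)$ is $f_i(Z_i)\in V^{r'}(Z_i)$. The event for $(I\setminus\{i\},J\cup\{i\})$ is $h(Z_i)\in V(Z_i)$.

If the first event holds and the second fails, then $V\neq\emptyset$, and either $f_i(Z_i)\ne h(Z_i)$ or $V^{r'}(Z_i)\ne V(Z_i)$. With $\beta=r+sr'$, Lemma 2 gives
$$q(I,J)\le q(I\setminus\{i\},J\cup\{i\})+\beta\,q(I\setminus\{i\},J).$$
Apply this to every index, and then use Lemma 1(b):
$$q([n],\emptyset)\le\sum_{j=0}^n\binom nj\beta^{n-j}\frac{s}{j+1}=\frac{s}{n+1}\sum_{j=0}^n\binom{n+1}{j+1}\beta^{n-j}\le\frac{s(1+\beta)^{n+1}}{n+1}.\qquad∎$$

**Theorem 2.** *Let $s<\infty$. In every round $t>1/(2\sqrt{s\Delta})$, Algorithm 1 abstains with probability at most $6s^{3/2}\sqrt\Delta$.*

*Proof.* Let $n=\lfloor1/(2\sqrt{s\Delta})\rfloor$. An abstention requires some $g\in V_t$ with $g(X_t)\ne h_t(X_t)$. The path ending at $g$ fits each of the last $n$ examples with a concept within distance $n\Delta$ of $g$.

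Apply Lemma 3 with $h=h_t$, $f_i=h_{t-i}$ and $r=r'=n\Delta$. We have $(n+1)(r+sr')\le4sn^2\Delta\le1$. The probability is therefore at most $es/(n+1)\le2e\,s^{3/2}\sqrt\Delta$. ∎

### 3.3 Allowing Rare Mistakes

Algorithm 1 keeps paths that evade the examples in very unlikely ways. For $\delta\in(0,1)$ we can discard them. Define
$$m(\delta)=\min\{m\in\mathbb N:m^m\ge\delta^{-2}\},\qquad m(0)=\infty.$$
Then $m(\delta)=\Theta(\log(1/\delta)/\log\log(1/\delta))$ as $\delta\to0$.

> **Algorithm 2: Block Majority**
>
> Set $m=m(\delta)$, $n=\lfloor1/\sqrt{2m\Delta}\rfloor$ and $r=mn\Delta$. Abstain if $n=0$ or $t\le mn$. In any other round $t$:
> 1. Split the last $mn$ rounds into $m$ consecutive blocks of length $n$. Let $U_j$ be the set of concepts consistent with block $j$.
> 2. Call a label *plausible* if it lies in $U_j^r(X_t)$ for more than $m/2$ blocks.
> 3. Abstain if both labels are plausible. Otherwise output $1$ if it is plausible, and $0$ if it is not.

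**Theorem 3.** *Let $s<\infty$. Algorithm 2 is $\delta$-reliable. In every round $t>mn$ it abstains with probability at most $10s\sqrt{m\Delta}$.*

*Proof.* If $n=0$ the bound exceeds $1$, so assume $n\ge1$.

*Reliability.* Call a block *clean* if all its labels agree with the target of its last round. Blocks are clean independently, and each fails to be clean with probability at most $n^2\Delta/2\le1/(4m)$. A clean block has $h_t\in U_j^r$. A mistake requires the true label to be implausible, and hence requires at least $m/2$ unclean blocks. This has probability at most $2^m(4m)^{-m/2}=m^{-m/2}\le\delta$.

*Abstention.* Note that $(n+1)r\le2mn^2\Delta\le1$. Lemma 2, followed by Lemma 3 with $r'=0$, gives
$$\Pr[1-Y_t\in U_j^r(X_t)]\le sr+\Pr[1-Y_t\in U_j(X_t)]\le sr+\frac{es}{n+1}\le5s\sqrt{m\Delta}.$$
An abstention requires this event for more than half of the blocks. Markov's inequality completes the proof. ∎

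Algorithm 2 can be run without knowing $P$. After an initial period of abstention, the past points estimate all distances to within $r$ with probability $1-\delta$, by uniform convergence. Empirical $2r$-neighborhoods then lie between true $r$- and $3r$-neighborhoods. Using them gives a $2\delta$-reliable learner with abstention rate $O(s\sqrt{m\Delta})+\delta$.

### 3.4 Optimality

Put $K=\min\{s,m(\delta)\}$. Theorems 2 and 3 give $A_\delta(\mathcal C,\Delta)\le10s\sqrt{K\Delta}$. Whenever this is nontrivial and $\delta\le\Delta$, it is tight up to a factor $\log K$.

**Theorem 4.** *There are absolute constants $s_0,c>0$ with the following property. If $s\ge s_0$, $0\le\delta\le\Delta$ and $s\sqrt{K\Delta}\le1$, then some class of star number at most $s$, depending only on $s$ and $K$, satisfies*
$$A_\delta(\mathcal C,\Delta)\ge\frac{c\,s\sqrt{K\Delta}}{\log K}.$$

In particular, the exponent $3/2$ in Theorem 2 cannot be lowered. For each individual class, we obtain the exact order in $\Delta$.

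**Theorem 5.** *As $\Delta\to0$, with constants depending on $\mathcal C$,*
$$A_0(\mathcal C,\Delta)=\begin{cases}\Theta(\Delta)&\text{if $\mathcal C$ is finite},\\ \Theta(\sqrt\Delta)&\text{if $\mathcal C$ is infinite and }s<\infty,\\ 1&\text{if }s=\infty.\end{cases}$$

Both theorems are proved in Appendix B.

## 4 EXTENSIONS

### 4.1 Learners That Never Abstain

The classical problem has a different boundary between its fast and slow rates. The reason is that in a class of finite Littlestone dimension, small steps cannot add up to a large displacement.

**Lemma 4.** *If the dual Littlestone dimension is $L^*<\infty$, then every admissible sequence satisfies $\rho(h_1,h_t)\le2^{L^*+2}\Delta$ for all $t$.*

*Proof.* We split sets recursively, as in stable regularity (Malliaris and Shelah, 2014). Suppose the bound fails at time $t$. Then one of $\{h_1=0,h_t=1\}$ and $\{h_1=1,h_t=0\}$ has mass greater than $2^{L^*+1}\Delta$. Call it $D$.

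For any $B\subseteq D$, the numbers $P(B\cap\{h_i=1\})$, $i\le t$, pass between $0$ and $P(B)$ in steps of at most $\Delta$. So some $h_i$ splits $B$ into two parts, each of mass at least $(P(B)-\Delta)/2$.

Split $D$ recursively in this way. At depth $j$ every part has mass at least $(P(D)+\Delta)2^{-j}-\Delta$, which is positive for $j=L^*+1$. We obtain a tree of concepts of depth $L^*+1$ in which every branch is realized by a point. This is a contradiction. ∎

**Theorem 6.** *As $\Delta\to0$, with constants depending on $\mathcal C$,*
$$M(\mathcal C,\Delta)=\begin{cases}\Theta(\Delta)&\text{if the Littlestone dimension is finite},\\ \Theta(\sqrt\Delta)&\text{if it is infinite and the VC dimension is finite},\\ 1/2&\text{if the VC dimension is infinite}.\end{cases}$$
*The upper bounds do not require knowledge of $P$.*

The proof is in Appendix C.1.

### 4.2 Halfspaces

Classes of infinite star number can still be tracked reliably under particular distributions.

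**Theorem 7.** *Let $\mathcal C$ be the homogeneous halfspaces in $\mathbb R^d$, where $d\ge2$, and let $P=N(0,I_d)$. Then, with absolute constants,*
$$A_0(\mathcal C,P,\Delta)=\Theta\big(\min\{1,d\sqrt\Delta\}\big).$$
*Algorithm 1 attains this rate.*

The proof is in Appendix C.2. For $\Delta\le d^{-2}$, this rate exceeds the achievable mistake rate $O(\sqrt{d\Delta})$ by a factor of order $\sqrt d$.

## 5 CONCLUSION

Under worst-case distributions, a drifting concept can be tracked with no mistakes, at an abstention rate that vanishes with $\Delta$, exactly when its class has finite star number. We determined the order in $\Delta$ for every class, with and without abstention. A factor $\log K$ remains between our bounds on the worst-case dependence on $s$ and $\delta$. Our algorithms are information-theoretic, and efficient implementations are left open.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

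(a) Suppose first that $\nu$ has finite support. Choose a minimal subfamily of the sets $\{g\ne h\}$ that covers the same support points. Each member contains a point belonging to no other member. These points form a star with center $h$, so the subfamily has at most $s$ members.

For general $\nu$, normalize it and apply the finite case to empirical measures. The VC dimension is finite, so the uniform law of large numbers gives the inequality in the limit.

(b) Call one of the $n+1$ points *isolated* if some concept differs from $h$ there and at none of the others. The isolated points form a star, so there are at most $s$. The claim follows by exchangeability. ∎

### A.2 Proof of Lemma 2

The claim is trivial if $V$ is empty. Otherwise fix $h\in V$, and let $B$ be the set on which all of $V$ agrees. Then
$$\{x:V^r(x)\ne V(x)\}=B\cap\bigcup_{f\in V^r}\{f\ne h\}.$$
Each $f\in V^r$ is within distance $r$ of a concept equal to $h$ on $B$, so $P(B\cap\{f\ne h\})\le r$. Apply Lemma 1(a) to the restriction of $P$ to $B$. ∎

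## B Proofs of Section 3

### B.1 Proof of Theorem 4

Set
$$k=\Big\lfloor\frac{K-1}{16}\Big\rfloor,\quad b=\lceil\log_2k\rceil,\quad G=\Big\lfloor\frac{s}{8b+2}\Big\rfloor,\quad \ell=\Big\lfloor\frac1{\sqrt{18k\Delta}}\Big\rfloor,\quad p=k\ell\Delta.$$
We have $\delta\le\Delta\le s^{-2}$. For sufficiently large $s_0$, it follows that $k\ge8$, $\ell\ge1$ and $G\ge s/(20b)$. Also $\sqrt{k\Delta}/9\le p\le\sqrt{k\Delta}$, so $Gp\le1$.

**The class.** The domain consists of one extra point and $G$ *groups*. Each group has $k$ ordered *pieces*, each a copy of $(0,1]$. A concept chooses a group and a vector $a\in[0,1]^k$. It equals $1$ on $(0,a_j]$ in piece $j$ of that group, and $0$ everywhere else. A piece is *full* if $a_j=1$ and *empty* if $a_j=0$. We require that at most $4b$ pieces preceding the last nonempty piece are not full. The zero concept is included.

Give each piece mass $\ell\Delta$, spread uniformly, and put the remaining mass on the extra point. Each group then has mass $p$.

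**Its star number.** Consider any star. Concepts are thresholds on each piece, so a piece contains at most one star point that the center labels $1$, and at most one that it labels $0$. There are thus at most $k$ points of the first kind.

Among the points of the second kind in a given group, take the one in the latest piece. The concept that flips it is nonempty on that piece and is not full on the pieces of the others. So the group has at most $4b+1$ such points. The star number is at most $k+(4b+1)G\le s$.

**Paths that evade the examples.** Let the target be zero throughout. Put $u=\lceil k/b\rceil$ and $n=3b\ell$. Fix $t>un$, and divide the preceding $un$ rounds into $u$ slots of length $n$.

Fix a group, and let $H_i$ be the set of its pieces hit by an example in slot $i$. Then
$$\Pr[|H_i|>b]\le\Big(\frac{enp}{b}\Big)^b=(3ek\ell^2\Delta)^b\le2^{-b}\le\frac1k.$$
Call $H=(H_1,\dots,H_u)$ *light* if every $|H_i|\le b$. Since $u\le k/2$, this happens with probability at least $1/2$. There are at most $(k+1)^{bu}\le(k+1)^{2k}$ light values of $H$.

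For each light value we construct a deterministic admissible sequence. Put $H_0=H_{u+1}=\emptyset$ and
$$F_i=\{1,\dots,\min(ib,k)\}\setminus(H_i\cup H_{i+1}),\qquad 0\le i\le u.$$
The sequence is zero until slot $1$ begins. At the start of slot $i$, the pieces in $F_{i-1}$ are full and the others are empty. During the slot it moves to the corresponding state for $F_i$, changing one coordinate by $1/\ell$ per round until it arrives. From round $t$ onward it stays at $F_u$.

Each step changes mass at most $\Delta$. There is enough time because $|F_{i-1}\triangle F_i|\le3b$. Every intermediate state is in the class, since all but at most $4b$ of the first $\min(ib,k)$ pieces stay full and all later pieces stay empty.

The pieces in $H_i$ are empty throughout slot $i$. So if $H$ is the observed value, this sequence labels every example before round $t$ with $0$. In round $t$ it equals $1$ on at least $k-b\ge k/2$ pieces.

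**Putting it together.** With probability at least $p/4$, the observed $H$ is light and $X_t$ lies in a piece of $F_u$. On this event, the output $0$ would be a mistake against the sequence constructed for $H$, which produces the same history. Summing over light values, the probability of this event together with output $0$ is at most $(k+1)^{2k}\delta$. The output $1$ has total probability at most $\delta$.

If $\delta>0$, the definition of $m=m(\delta)$ gives $(k+1)^{16k}\le(m-1)^{m-1}<\delta^{-2}$. Hence $(k+1)^{2k}\delta\le\delta^{3/4}$, which also holds for $\delta=0$. The events for different groups are disjoint, so
$$\Pr[\hat Y_t=\bot]\ge G\big(p/4-2\delta^{3/4}\big)\ge Gp/8.$$
The last step holds for large $s_0$, because $\delta\le\Delta\le s_0^{-2}$ and $p\ge\sqrt\Delta/9$. Finally, $Gp=\Omega(s\sqrt{K\Delta}/\log K)$. ∎

### B.2 A Common Lower Bound

Charge $1$ for an abstention and $2$ for a mistake. If the label is a fair bit given the learner's information, every output has expected charge $1$.

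**Lemma 5.** *For every class there is a distribution under which every learner has long-run average expected charge at least $\Delta$ on some admissible sequence. If the class has arbitrarily large ladders and $\Delta\le1/4$, the same holds with $\sqrt\Delta/24$.*

*Proof.* It suffices to use a random sequence, since the reverse Fatou lemma then provides a deterministic one.

Among three distinct concepts, some two differ at a point $x$ and agree at a point $x'$. Put mass $\Delta$ on $x$ and the rest on $x'$. Choose between the two concepts by a fresh fair coin in each round. The expected charge is at least $\Delta$ per round.

For the second claim, let $N=\lfloor1/(2\sqrt\Delta)\rfloor$ and take a ladder of size $N+1$. Put mass $\Delta$ on each of $x_1,\dots,x_N$ and the rest on $x_{N+1}$. Use epochs of $3N$ rounds, with one fair coin per epoch. On tails, the target stays at $g_0$. On heads, it is $g_{\min(j,N,3N-j)}$ in round $j=0,\dots,3N-1$ of the epoch.

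Consider a round with $N\le j<2N$. With probability at least $1-2N^2\Delta\ge1/2$, all earlier points of the epoch equal $x_{N+1}$ and reveal nothing about the coin. Independently, with probability $N\Delta$, the current point is among $x_1,\dots,x_N$ and its label is the coin. The average charge is therefore at least $N\Delta/6\ge\sqrt\Delta/24$. ∎

### B.3 Proof of Theorem 5

The finite case follows from Theorem 1 and Lemma 5.

Let $\mathcal C$ be infinite with $s<\infty$. By Theorem 2 and Lemma 5, it suffices to find arbitrarily large ladders. We use a standard Ramsey argument (compare Li et al., 2022).

Repeatedly choose a point $x_i$ on which the current infinite subclass disagrees. Keep an infinite part with a common label $y_i$ at $x_i$, and choose $g_i$ from the other part. Then $g_i(x_i)\ne y_i$, and $g_j(x_i)=y_i$ for $j>i$. Pass to an infinite subsequence on which $y_i$ is a constant $y$ and $g_j(x_i)$ is a constant $y'$ for all $j<i$.

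If $y'=y$, then $g_1$ is the center of arbitrarily large stars on $x_2,x_3,\dots$, which is impossible. So $y'\ne y$. This gives arbitrarily large ladders, after reversing their order if $y=0$.

Finally, let $s=\infty$. Take $P$ uniform on a star of size $\lceil1/\Delta\rceil$, and keep the target at its center. For every $t$ and $i$, switching to $g_i$ in round $t$ is admissible. It preserves the history and flips the label of $x_i$. A $0$-reliable learner must therefore abstain almost surely. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 6

We use three published facts.

1. The Littlestone dimension is finite if and only if ladders have bounded size (Shelah's theorem; see Alon et al., 2019). The latter condition is symmetric in points and concepts, so it is also equivalent to finite dual Littlestone dimension.
2. A class of finite Littlestone dimension has a randomized online learner whose expected number of mistakes exceeds that of the best fixed concept by $o(T)$, uniformly over labeled sequences (Ben-David et al., 2009).
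3. A class of VC dimension $d$ can be tracked with mistake rate $O(\sqrt{d\Delta})$ without knowledge of $P$ (Long, 1999).

If the Littlestone dimension is finite, compare the learner of fact 2 with $h_1$. By fact 1 and Lemma 4, its mistake rate is at most $2^{L^*+2}\Delta$. Lemma 5 gives the lower bound $\Delta/2$.

In the second case, the upper bound is fact 3. The lower bound follows from fact 1 and Lemma 5.

If the VC dimension is infinite, let $u=\lceil1/\Delta\rceil$ and take $P$ uniform on a shattered set of $uq$ points. Start with independent fair labels and divide the points into $u$ equal batches. In each round, redraw the labels of one batch, in cyclic order. The label of $X_t$ is a fair bit given the history unless $X_t$ appeared in the previous $u$ rounds, which has probability at most $1/q$. Letting $q\to\infty$ gives $M\ge1/2$. Random guessing attains $1/2$. ∎

### C.2 Proof of Theorem 7

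Identify halfspaces with unit vectors, so that $\rho$ is the angle divided by $\pi$. Write $w_i$ for the target. The rate $A_0$ is at most $1$ and is nondecreasing in $\Delta$, so we may assume that $d\sqrt\Delta$ is below a small absolute constant. Below, $c$ and $C$ denote positive absolute constants.

Decompose
$$(2Y_i-1)X_i=\mu_iw_i+z_i,\qquad\mu_i=|\langle w_i,X_i\rangle|.$$
Here $z_i$ is standard Gaussian on $w_i^\perp$ and independent of $\mu_i$. For a window length $n<t$, let $W=\{t-n,\dots,t-1\}$.

**The upper bound.** Let $n=\lceil\sqrt{d/\Delta}\rceil$ and $\Lambda=2\pi n\Delta$. We may assume $\Lambda\le1/40$. Add an independent standard Gaussian multiple of $w_i$ to $z_i$, obtaining $\zeta_i\sim N(0,I_d)$. For $I\subseteq W$, let $Z_I$ be the matrix with rows $\zeta_i$, $i\in I$.

Take any admissible path $(g_i)$ consistent with the examples, and let $p_i=(I_d-w_iw_i^\top)g_i$. Consistency gives
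$$\mu_i\langle g_i,w_i\rangle+\langle p_i,\zeta_i\rangle\ge0\qquad(i\in W).\tag{1}$$
Both $p_i$ and $\langle g_i,w_i\rangle$ change by at most $2\pi\Delta$ per round. Summation by parts gives, for all $\lambda\in\mathbb R^I$,
$$\sum_{i\in I}\lambda_i\langle p_i-p_t,\zeta_i\rangle=\sum_{j\in W}\Big\langle p_j-p_{j+1},\sum_{i\in I,\,i\le j}\lambda_i\zeta_i\Big\rangle\le\Lambda\|Z_I\|\|\lambda\|.\tag{2}$$

An $N\times d$ standard Gaussian matrix $Z$ with $N\ge Cd$ satisfies, with probability at least $1-2e^{-cN}$,
$$\|Z\|\le3\sqrt N,\qquad\|(Zv)_-\|\ge\tfrac14\sqrt N\|v\|\quad\text{for all }v,\tag{3}$$
where $(\cdot)_-$ is the coordinatewise negative part. The first bound is standard. For a fixed unit $v$, the quantity $\|(Zv)_-\|^2$ is a sum of $N$ i.i.d. nonnegative variables of mean $1/2$. It is at least $N/4$ except with probability $e^{-cN}$. A union bound over a $1/12$-net of size $25^d$, together with the first bound, proves the second.

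For $\tau\in[Cd/n,1]$, take $I=\{i\in W:\mu_i\le\tau\}$. This set is independent of the $\zeta_i$. Except with probability $3e^{-cn\tau}$, we have $|I|\ge n\tau/4$ and (3) holds for $Z_I$. On this event, choose $\lambda=(Z_Ip_t)_-$. By (1) and (2),
$$\|\lambda\|^2=-\sum_{i\in I}\lambda_i\langle p_t,\zeta_i\rangle\le(\tau+3\Lambda)\sqrt{|I|}\,\|\lambda\|.$$
Then (3) gives $\|p_t\|\le4\tau+12\Lambda$, simultaneously for all consistent paths. Let $R\le1$ be the supremum of $\|p_t\|$ over these paths. Integrating the tail bound yields
$$\mathbb ER=O(d/n+\Lambda)=O(\sqrt{d\Delta}).$$

It remains to exclude endpoints near $-w_t$. Suppose $R+\Lambda\le1/20$ and some consistent path has $\langle g_t,w_t\rangle<1/2$. Since $|\langle g_t,w_t\rangle|\ge1-R$, we get $\langle g_i,w_i\rangle\le-0.95$ throughout $W$. Sum (1) and apply (2) with $\lambda=(1,\dots,1)$:
$$0.95\sum_{i\in W}\mu_i\le(R+\Lambda)\|Z_W\|\sqrt n.$$
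Except with probability $Ce^{-cn}$, we have $\sum_i\mu_i\ge n/2$ and $\|Z_W\|\le3\sqrt n$, which contradict this inequality.

Apply Markov's inequality to $R$. Outside an event of probability $O(\sqrt{d\Delta})$, every $g\in V_t$ then has $\langle g,w_t\rangle\ge1/2$. In that case an abstention requires $\mu_t\le2R\|z_t\|$. Given the past, this has probability at most $2R\sqrt d$. The abstention probability is thus $O(d\sqrt\Delta)$.

**The lower bound.** Keep the target at $w$. Let $D=d-1$, $n=\lfloor a\sqrt{D/\Delta}\rfloor$ and $\sigma=n\Delta/\sqrt D$, where $a>0$ is a small constant. We may assume $n\ge1$. Let $\gamma$ be the standard Gaussian measure on $w^\perp$, and define
$$S=\{v\in w^\perp:\sigma|\langle v,z_i\rangle|\le\mu_i/2\text{ for all }i\in W\}.$$
We project a Gaussian vector onto $S$, as Rothvoss (2014) does in discrepancy theory.

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Put $\phi(y)=\Pr[|N(0,1)|\le y]$. Since $\mu_i$ has density at most $1$ and $\mathbb E\|z_i\|\le\sqrt D$,
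$$\mathbb E\log\frac1{\gamma(S)}\le2n\sigma\sqrt D\int_0^\infty\log\frac1{\phi(y)}\,dy\le Ca^2D.$$
Maurey's (1991) inequality states that $\int e^{\operatorname{dist}(z,S)^2/4}\,d\gamma(z)\le1/\gamma(S)$. With Jensen's inequality it gives $\mathbb E\operatorname{dist}(z_t,S)^2\le4Ca^2D$.

The event $\sqrt D/2\le\|z_t\|\le3\sqrt D$ has probability at least $1/8$, by the Chernoff and Markov inequalities. For small $a$, it holds together with $\operatorname{dist}(z_t,S)\le\sqrt D/4$ with probability at least $1/16$. The projection $v$ of $z_t$ onto the convex set $S\ni0$ then satisfies
$$\|v\|\le3\sqrt D,\qquad\langle v,z_t\rangle\ge D/8.$$
Independently, $\mu_t<\sigma D/8$ with probability $\Omega(d\sqrt\Delta)$.

On the intersection of these events, consider the path that stays at $w$ until round $t-n$ and has direction $w-(j/n)\sigma v$ in round $t-n+j$, for $0\le j\le n$. Its angular steps are at most $3\Delta<\pi\Delta$. It agrees with $w$ on each example in $W$, because $v\in S$. It disagrees with $w$ on $X_t$, because $\mu_t-\sigma\langle v,z_t\rangle<0$.

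Almost surely these conditions hold strictly, so $v$ can be replaced by a member of a fixed countable dense subset of $w^\perp$. A $0$-reliable learner errs with probability zero on each of the resulting countably many admissible sequences, and on the constant sequence. It must therefore abstain almost surely on this event, which has probability $\Omega(d\sqrt\Delta)$ in every round $t>n$. ∎
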